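# Number of Candidates Required by Multi-Point Search in Trigonometric Polynomial Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study active learning by multi-point search, where each sample point is chosen irrevocably from $k$ independent, uniformly distributed candidates. The model is the trigonometric polynomial space of one variable and dimension $\mu$, with uncorrelated noise of variance $\sigma^2$. With $\mu$ freely placed points, the optimal generalization error is $\sigma^2$. We prove that, for fixed $k$ and $\mu+\mu^{o(1)}$ training examples, every search rule has error at least $\sigma^2\mu^{4k/(k+1)^2-o(1)}$ with probability tending to one. An exact identity for orthogonal polynomials explains this loss. We also construct a search rule showing that, with between $\mu$ and $\mu+\mu^a$ examples for fixed $a<1$, order $\log\mu$ candidates per step are necessary and sufficient for the error to be bounded in probability.

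## 1 Introduction

Active learning reduces the generalization error through the choice of sample points. For trigonometric polynomials of dimension $\mu$, Sugiyama and Ogawa [1] showed that the best choice of $M\ge\mu$ points gives the error $\sigma^2\mu/M$.

Sample points can be designed all at once, or added one by one according to a criterion (e.g. Cohn [2] and Fukumizu [3]). In the second case, the criterion is often compared at only a few candidate locations. This is called multi-point search. In the experiment of [1] with $M=\mu=201$, a search with three candidates gave the error $3.18\times10^4$, against the optimum $1$. We ask how much of such a gap a better criterion can remove. Throughout, we model the candidates as independent and uniform.

With one candidate, the search is passive learning. The smallest singular value at $M=\mu$ is then stretched-exponentially small (Tucci and Whiting [4]). Choosing among random points is known to reduce discrepancy (Dwivedi et al. [5]) and to give convergent interpolation of holomorphic functions (Pouchol [6]). Volume sampling gives the expected error $\sigma^2\mu/(M-\mu+1)$ (Dereziński et al. [7]), which is $\mu$ times the optimum at $M=\mu$. These results do not determine how many candidates are needed to come within a constant factor of the optimum.

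We show that this number has order $\log\mu$ when $0\le M-\mu\le\mu^a$ with $a<1$ fixed. We also show that a fixed number of candidates forces a polynomial loss when $M-\mu\le\mu^{o(1)}$, whatever the criterion.

## 2 Formulation of multi-point search

This section describes the model and the class of search rules.

### 2.1 Learning criterion and model

Integrals over the circle $\mathbb R/2\pi\mathbb Z$, and the measure $|S|$ of a subset, are normalized to total mass one. Let $H$ be spanned by $e^{inx}$, $|n|\le N$, with the $L^2$ norm. Put $\mu=2N+1$ and $M=\mu+r$, where $r\ge0$.

The sampling operator is $Af=(f(x_m))_{m=1}^M$, and the noise has mean zero and covariance $\sigma^2I$. For distinct sample points, projection learning coincides with least squares. Its generalization error, averaged over the noise, is
$$J_G=\sigma^2\operatorname{tr}(A^*A)^{-1}. \tag{1}$$

Multiplying by $e^{iNx}$, we identify $H$ with the polynomials of degree less than $\mu$ in $z=e^{ix}$. Write $z_m=e^{ix_m}$ and $s(x)=|e^{ix}-1|^2$. When $M=\mu$, the Lagrange polynomials $L_j$ give
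$$J_G=\sigma^2\sum_j\|L_j\|^2,\qquad |L_j(x)|^2=\prod_{i\ne j}\frac{s(x-x_i)}{s(x_j-x_i)}. \tag{2}$$

### 2.2 Search rules

**Definition 1 ($k$-point search rule)** At each of $M$ steps, $k$ new independent uniform candidates are drawn, and the rule selects one as the next sample point. It may use $\mu$, $M$, all candidates seen so far, and its own randomness.

The sample points are almost surely distinct. All probabilities below refer to the candidates and the rule.

The following is Strassen's theorem on couplings [8], applied to the closed relation "$x$ is one of the candidates" (see also Border [9]).

**Proposition 1** *If a probability density $f$ satisfies*
$$\int_U f\ge|U|^k\quad\text{for every measurable }U, \tag{3}$$
*then some randomized selection from $k$ candidates has density $f$.*

## 3 Multi-point search in trigonometric polynomial space

All limits are taken as $\mu\to\infty$, and $k,r$ may depend on $\mu$. Put
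$$\theta_k=\frac{4k}{(k+1)^2}.$$
We begin with a small number of candidates.

**Theorem 1** *Assume $k=o(\sqrt{\log\mu})$ and $k\log(r+1)=o(\log\mu)$. For every $\varepsilon>0$ and every sequence of $k$-point search rules,*
$$\Pr\big(J_G\ge\sigma^2\mu^{(1-\varepsilon)\theta_k}\big)\to1.$$

In particular, three candidates lose a factor of at least $\mu^{3/4-o(1)}$.

To describe the mechanism, let $0\le m<\mu$ and $P_m(z)=\prod_{i\le m}(z-z_i)$. Let $H_m\subset H$ be the subspace vanishing at the first $m$ points, and let $d_m$ be the diagonal of its reproducing kernel. Thus $\int d_m=\mu-m$. Let $Z_m$ be the least squared norm of a monic polynomial of degree $\mu$ divisible by $P_m$. We define $Z_\mu$ in the same way.

**Lemma 1** *We have $Z_0=1$. For each $m<\mu$, there is a positive function $p_m$, determined by $x_1,\dots,x_m$, such that*
$$\int p_m=\mu-m,\qquad Z_{m+1}=Z_m\Big(1+\frac1{p_m(x_{m+1})}\Big),\qquad \int\log\frac{\mu-m}{d_m}\ge\log Z_m. \tag{4}$$

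Eq.(4) shows that $Z_m$ grows unless the search finds large values of $p_m$. As $Z_m$ grows, $d_m$ becomes uneven, and some candidates carry very little new information.

The next bound holds without restrictions on $k$ and $r$.

**Theorem 2** *For every $k$-point search rule and every $\varepsilon>0$,*
$$\Pr\Big(J_G\le\frac{\varepsilon\sigma^2}{4k}\log\frac{N+r+1}{r+1}\Big)\le\varepsilon.$$

We now state the converse.

**Theorem 3** *For every $\gamma>0$, there is a constant $C$ with the following property. If $k\ge(\log\mu)^\gamma$ and $M\ge\mu$, then some $k$-point search rule satisfies*
$$\Pr\big(J_G>\lambda\sigma^2\mu^{C/k}\big)\le C/\lambda+o(1)\quad\text{for all }\lambda>0.$$

Theorems 2 and 3 immediately give the required number of candidates.

**Corollary 1** *Fix $a<1$ and assume $\mu\le M\le\mu+\mu^a$. There are $k$-point search rules for which $J_G/(\sigma^2\mu/M)$ is bounded in probability if and only if $\liminf k/\log\mu>0$.*

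Theorems 1 and 3 also show that the best attainable $\log(J_G/\sigma^2)$ at $M=\mu$ has order $(\log\mu)/k$ when $(\log\mu)^\gamma\le k=o(\sqrt{\log\mu})$.

## 4 Proofs of the lower bounds

**Proof of Lemma 1.** The minimizer for $m=0$ is $z^\mu$, so $Z_0=1$. Put $t=\mu-m$, and let $\varphi_0,\varphi_1,\dots$ be the orthonormal polynomials for the weight $|P_m|^2$. We use two classical facts (Simon [10, Section 1.7]). The zeros of $\varphi_t$ lie in the open unit disk. By the Bernstein–Szegő theorem, $\varphi_0,\dots,\varphi_t$ are also orthonormal for the weight $|\varphi_t|^{-2}$. Hence
$$p_m=|\varphi_t|^{-2}\sum_{n<t}|\varphi_n|^2$$
has integral $t$.

The minimizer $Q_m$ defining $Z_m$ is a multiple of $P_m\varphi_t$, and is orthogonal to $H_m$. Therefore
$$d_m=|P_m|^2\sum_{n<t}|\varphi_n|^2=|Q_m|^2p_m/Z_m.$$
The difference $Q_{m+1}-Q_m$ is the element of $H_m$ of least norm taking the value $-Q_m(z_{m+1})$ at $z_{m+1}$. Its squared norm is $|Q_m|^2/d_m=Z_m/p_m$, evaluated at that point. This proves the recursion.

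Finally, $Q_m$ is monic with all zeros in the closed disk, so $\int\log|Q_m|=0$. Jensen's inequality gives $\int\log p_m\le\log t$, and the last assertion follows. ∎

**Proof of Theorem 1.** Assume $\varepsilon<1$. Put
$$\beta_0=\frac1{(r+1)\log^2\mu},\qquad t=\lceil\beta_0^{-k-1}\rceil,\qquad m=\mu-t.$$
The assumptions give $\log t=o(\log\mu)$ and $k=o(\theta_k\log\mu)$.

*Step 1: growth of $Z_m$.* Let $F>0$ have increasing rearrangement $F_*$ on $[0,1]$. For uniform candidates $X_1,\dots,X_k$, the Cauchy–Schwarz inequality gives
$$E\min_j\frac1{F(X_j)}=\int_0^1\frac{ku^{k-1}}{F_*(u)}\,du\ge\frac{\big(\int_0^1\sqrt{ku^{k-1}}\,du\big)^2}{\int F}=\frac{\theta_k}{\int F}.$$

Let $W_i\in[0,1]$ be the minimum of $1/(1+p_i)$ over the candidates at step $i+1$. Its conditional mean given the past is at least $\theta_k/(\mu-i+1)$. Also, $\log(Z_{i+1}/Z_i)\ge W_i$ by Eq.(4). For $v>0$, successive conditioning yields
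$$EZ_m^{-v}\le\exp\big(-(1-e^{-v})(1-o(1))\theta_k\log\mu\big).$$
Taking $v$ small and fixed, we obtain, with probability tending to one,
$$\log Z_m\ge(1-\varepsilon/2)\theta_k\log\mu. \tag{5}$$

*Step 2: very small values of $d_m$.* Let $g^*$ be the decreasing rearrangement of $g=\log(t/d_m)$. We show that, for large $\mu$, the event $J_G\le\sigma^2\mu$ implies
$$\int_0^{\beta_0}g^*(u)\,du\le1. \tag{6}$$

Choose $\mu$ of the sample points maximizing the modulus of their Vandermonde determinant. Let $\tilde P$ be the monic polynomial with these zeros, and $\tilde L_j$ their Lagrange polynomials. Maximality gives $|\tilde L_j|\le1$ at every sample point. Since $A^*A\ge I/\mu$, we have $\|\tilde L_j\|\le M$.

Put $\Delta(z)=\min_{i\le M}|z-z_i|$. Since $\|\tilde P\|\le2|\tilde P'(z_j)|\,\|\tilde L_j\|$, the partial fractions of $1/\tilde P$ give
$$\|\tilde P\|/|\tilde P(z)|\le2M^2/\Delta(z).$$

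We pass from $\tilde P$ to $P_{\mu-1}$ by multiplying by $r$ linear factors and then dividing by $r+1$. On the circle, each multiplication increases this ratio by a factor at most $2/\Delta$. Each division increases it by a factor at most $2M$, because every coefficient of the quotient is a sum of at most $M$ coefficients of the dividend with unimodular weights. As $P_{\mu-1}\in H_m$,
$$d_m^{-1/2}\le\|P_{\mu-1}\|/|P_{\mu-1}|\le(4M^3/\Delta)^{r+1}.$$
Since $|\{\Delta<y\}|\le My/2$, we get $g^*(u)\le\log t+2(r+1)\log(2M^4/u)$. Its integral over $[0,\beta_0]$ is $O(1/\log\mu)$, which proves Eq.(6).

*Step 3: the remaining samples.* Eqs.(5) and (6) depend only on the first $m$ points. Condition on a history satisfying both. By Eq.(4),
$$\int_{\beta_0}^1\big(g^*(u)+k\log u\big)\,du\ge\log Z_m-k-1>0.$$
Hence some $\beta\in[\beta_0,1]$ satisfies $\beta^ke^{g^*(\beta)}\ge e^{-k-1}Z_m$.

Let $n$ be the number of remaining steps in which all candidates lie in $\{g\ge g^*(\beta)\}$. This number is binomial with mean at least $t\beta^k\ge(r+1)\log^2\mu$. With probability tending to one, $n\ge t\beta^k/2\ge2r$.

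The elements of $H_m$ vanishing at the other $t+r-n$ remaining points then form a space of dimension at least $n/2$. An orthonormal basis $(f_i)$ of it satisfies $\sum_i\|Af_i\|^2\le nte^{-g^*(\beta)}$. Consequently,
$$\frac{J_G}{\sigma^2}\ge\sum_i\frac1{\|Af_i\|^2}\ge\frac{ne^{g^*(\beta)}}{4t}\ge\frac{e^{-k-1}Z_m}{8}\ge\mu^{(1-\varepsilon)\theta_k}.$$
If Eq.(6) fails, then $J_G>\sigma^2\mu$, which also suffices. ∎

**Proof of Theorem 2.** Let $\lambda_1\le\dots\le\lambda_\mu$ be the eigenvalues of $A^*A$. For $j\le N$, put $m=\mu-2j$. Taking the trace of $A^*A$ over $H_m$ gives
$$j\lambda_j\le\lambda_1+\dots+\lambda_{2j}\le\sum_{i>m}d_m(x_i).$$
Bounding each term by the sum over its $k$ candidates yields $E\lambda_j\le4k(j+r)$.

Put $S=\sum_{j\le N}(j+r)^{-1}\ge\log\frac{N+r+1}{r+1}$ and $W=\sum_{j\le N}\lambda_j(j+r)^{-2}$. Then $EW\le4kS$, and the Cauchy–Schwarz inequality gives $J_G\ge\sigma^2S^2/W$. Markov's inequality completes the proof. ∎

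## 5 Construction of a search rule

In this section, we prove Theorem 3. The rule reserves a place for every sample point in advance, with wider places for later points. We define a random sampling scheme, show that $k$-point search can reproduce it, and estimate its error.

Additional samples cannot increase Eq.(1), and candidates can be ignored. We may therefore assume $M=\mu$, $\gamma\le1$ and $k\le\lceil\log\mu\rceil$. Put
$$\kappa=1+\lceil8/\gamma\rceil,\qquad \nu=130(\kappa+2),\qquad K=\lfloor k/k_0\rfloor,$$
where the constant $k_0\ge2$ is chosen in Lemma 2. The positive constants $c,C$ may depend on $\gamma$, but not on $k_0$. For large $\mu$, we have $(\log\mu)^{\gamma/2}\le K\le\log\mu$.

### 5.1 Placeholders

A *placeholder* has a center $a$, a width $\delta$, and an integer release time $b$. We associate with it the function
$$q_{a,\delta}(x)=s(x-a)+4\sinh^2(\delta/2)=e^\delta|e^{ix}-e^{-\delta+ia}|^2.$$
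The placeholders released at time $b$ form *batch* $b$.

Let $\varepsilon_0$ be a small absolute constant, and let $n_0$ be a power of two with $\varepsilon_0\mu/2<Kn_0\le\varepsilon_0\mu$. Define
$$n_b=n_02^{-\max(b,0)},\qquad \delta_b=\frac1{Kn_b}\qquad(-K\le b\le b_*),$$
where $\log K\le n_{b_*}<2\log K$.

For each $b\ge0$, divide the circle into $n_b$ equal arcs. Choose one center uniformly in each arc, independently, and give it width $\delta_b+\delta_0$ and release time $b$. We call these placeholders *wide*.

Let $\mathsf P_\delta(x)=\sum_ne^{-|n|\delta}e^{inx}\le C\delta/(\delta^2+s(x))$ be the Poisson kernel, and put
$$w(x)=\mu-\sum_{\text{wide}}\mathsf P_{\delta_b}(x-a).$$
Batch $b$ contributes at most an absolute constant times $1/\delta_b$ to the sum. Thus $\mu/2\le w\le\mu$ if $\varepsilon_0$ is small. Divide the circle into $\int w=\mu-\sum_{b\ge0}n_b$ arcs of unit $w$-mass. At the $w$-barycenter of each, put a *narrow* placeholder of width $\delta_0$.

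Group consecutive narrow placeholders into blocks of $K$, with possibly one shorter block. Independently in each block, assign release times by a uniformly random injection into $\{-K,\dots,-1\}$.

There are now $\mu$ placeholders, and each batch has the following property.

**(R)** An arc $I$ contains at most $C(1+n_b|I|)$ centers of batch $b$, and at least one if $|I|\ge C/n_b$.

The product $\Pi$ of all the functions $q_{a,\delta}$ satisfies
$$\max\Pi\le C\min\Pi. \tag{7}$$
Indeed, the Fourier series of $\log q_{a,\delta}$ shows that
$$\int\log q_{y,\delta_0}(x)\,w(y)\,dy+\sum_{\text{wide}}\log q_{a,\delta_b+\delta_0}(x)$$
is independent of $x$. Also, $|\partial_y^2\log q_{y,\delta_0}|\le6/q_{y,\delta_0}$. Replacing the integral over an arc of unit mass by the value at its barycenter $a$ therefore causes an error at most $C\mu^{-2}/q_{a,\delta_0}(x)$. These errors have a bounded sum.

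### 5.2 Sampling scheme

Give each placeholder an independent exponential delay $T$ of rate $\nu$. Its *due time* is $b+T$, and it is *waiting* during $[b,b+T]$. Number the placeholders by increasing due time, and write $a_m,b_m,q_m$ for their data.

Step $m$ produces a length $D_m$ and a pair of points $x_m^\pm$. With a large absolute constant $C_0$, define
$$\omega_i(x)=1+C_0\sum_\pm\frac{D_i^2}{s(x-x_i^\pm)},$$
$$\Gamma_m(x)=\prod_{i\le m}\omega_i(x)+\sum_{j\le m}\sum_\pm\frac{D_j^2}{s(x-x_j^\pm)}\prod_{i\le m,\ i\ne j}\omega_i(x_j^\pm). \tag{8}$$
In particular, $\Gamma_0=1$. If the $m$-th due time is $\tau$, step $m$ proceeds as follows.

1. If $\tau<b_*+1$, put $h_m=\delta_{\lfloor\tau\rfloor}$ and $R_m=2^{\kappa(\lfloor\tau\rfloor-b_m)}h_m$. Otherwise put $h_m=R_m=1/K$.
2. Draw an integer level $l_m\ge0$ with probabilities proportional to $2^{-\nu l}$. Put $Y_m=\min(\pi,2^{l_m}R_m)$ and $D_m=2^{l_m+2}R_m$.
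3. Draw $\nu$ independent uniform numbers in $[0,Y_m]$. Let $y_m$ be the one minimizing the score $S(a_m+y)+S(a_m-y)$, with ties broken by size, where
$$S(v)=\Gamma_{m-1}(v)^{1/4}+\int_{s(x-v)\le h_m^2}\frac{\Gamma_{m-1}(x)^{1/4}}{h_m^{1/2}s(x-v)^{1/4}}\,dx.$$
4. Put $x_m^\pm=a_m\pm y_m$, and choose $x_m$ from this pair by a fair coin.

These auxiliary draws only define a distribution; they are not the candidates of Definition 1. Note that $h_m$ is nondecreasing, and that no step uses the earlier coins.

Let $V_m$ be the fraction of $[0,Y_m]$ ranked no better than $y_m$. Each $V_m$ is distributed as the maximum of $\nu$ uniform variables on $[0,1]$. The $V_m$ are independent of each other and of all centers, release times, delays and levels. Put
$$\xi_m=\frac{2^{l_m}R_m}{\delta_{b_m}V_m}\ge\frac1{V_m}.$$
Then $\delta_{b_m}\le h_m\le Y_m\le\xi_m\delta_{b_m}$ and $D_m\le4\xi_m\delta_{b_m}$.

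### 5.3 Realization by multi-point search

**Lemma 2** *If $k_0$ is large enough, a $k$-point search rule can be coupled to agree with this scheme with probability $1-o(1)$.*

**Proof.** Reveal all centers and release times at the start. Before each step, reveal the next due time $\tau$, but not its owner. By the memoryless property, the owner is uniform among the waiting placeholders. The conditional density $f$ of the next point is thus the average of their densities.

Whenever $f$ satisfies Eq.(3), the rule selects a candidate with density $f$ by Proposition 1. It then draws the hidden data of the step from their conditional law given that point. If Eq.(3) fails, the rule continues arbitrarily. It suffices to show that, with probability $1-o(1)$, the scheme satisfies Eq.(3) at every step.

*Step 1: the waiting placeholders.* Let $\mathcal Y_b$ be the members of batch $b$ still waiting at time $b+1$. With probability $1-o(1)$, the following hold for all $-K\le b\le b_*$.

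- **(a)** At most $Cn_b$ placeholders are waiting at time $b$.
- **(b)** For every $v\ge2$, the points farther than $Cv/n_b$ from the centers of $\mathcal Y_b$ have measure at most $1/v$. In particular, $\#\mathcal Y_b\ge cn_b$.
- **(c)** For every integer $g\ge0$, an arc $I$ with $|I|\ge\min(1,2^{\kappa g}\delta_b)/\pi$ contains at most $C2^{-g}|I|/\delta_b$ centers of batch $b-g$ waiting at time $b$.

For (a), the count is a sum of independent indicators with mean at most $C\sum_g2^gn_be^{-\nu g}$. Chebyshev's inequality bounds the failure probability by $C/n_b$.

For (b), take a large constant $C'$ and a power of two $v$ with $2\le v\le n_b/C'$. Divide the circle into $\lfloor n_b/(C'v)\rfloor$ equal arcs. By (R), they miss $\mathcal Y_b$ independently, each with probability at most $e^{-v}$. By Chebyshev's inequality, the fraction that miss exceeds $1/v$ with probability at most $Cv^3e^{-v}/n_b$. Summing over $v$ gives $C/n_b$. Larger $v$ are covered by $\mathcal Y_b\ne\emptyset$. Since $\sum_b1/n_b=o(1)$, both (a) and (b) follow.

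For (c), put $R=2^{\kappa g}\delta_b$. If $R\ge1$, Markov's inequality shows that more than $2^{-g}/\delta_b$ members are waiting with probability at most $C4^ge^{-\nu g}\le C2^{-g}\delta_b$. These bounds sum to $o(1)$.

If $R<1$, divide the circle into equal arcs of measure between $R/2$ and $R$. Each contains at most $C(1+2^{(\kappa+1)g}/K)$ centers of batch $b-g$. When $4^g\le K$, this already gives the required bound $C2^{(\kappa-1)g}$. Otherwise $2^{(\kappa-1)g}\ge\log^2\mu$, while the expected number waiting in an arc is $o(1)$. Chernoff's inequality bounds the failure probability by $2^{-\log^2\mu}$ per arc. A union bound proves (c).

*Step 2: verification of Eq.(3).* Assume (a)–(c), and let $b=\lfloor\tau\rfloor\le b_*$. Given the owner $i$ and level $l$, the point lies in an arc $I_{i,l}$ centered at $a_i$, with density at most $\nu/|I_{i,l}|$. Summing (c) over $g$ and using $\#\mathcal Y_b\ge cn_b$, we obtain
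$$f\le C_1K. \tag{9}$$

Given $i$ and $l$, the point lies in $U$ with probability at least $\frac12(|U\cap I_{i,l}|/|I_{i,l}|)^\nu$. To see this, take the half-arc containing more of $U$, and require the coin and all $\nu$ draws to lead into that part of $U$. By (a), (b) and Jensen's inequality,
$$\int_Uf\ge c\,2^{-\nu l}\alpha_l^\nu,\qquad \alpha_l=\frac1{\#\mathcal Y_b}\sum_{i\in\mathcal Y_b}\frac{|U\cap I_{i,l}|}{|I_{i,l}|}.$$

Put $u=1-|U|$, and assume $u<1$. The arcs in this sum have half-length $\min(\pi,2^l\delta_b)$, so (R) gives $1-\alpha_l\le Cu(1+K2^{-l})$. If $u$ is below a small constant, some $l$ with $2^l\le C(1+Ku)$ gives $\alpha_l\ge1/2$. Otherwise apply (b) with $v=2/|U|$. For some $l$ with $2^l\le CK/|U|$, the arcs cover half of $U$, and hence $\alpha_l\ge c|U|^2$. In both cases,
$$\int_Uf\ge c(1+Ku)^{-\nu}|U|^{3\nu}\ge c|U|^{4\nu K}. \tag{10}$$

If $u\le1/(2C_1K)$, Eq.(9) gives $\int_Uf\ge1-C_1Ku\ge|U|^{2C_1K}$. If not, then $|U|^K\le e^{-1/(2C_1)}$, and the constant in Eq.(10) can be absorbed into the exponent. Thus $\int_Uf\ge|U|^{k_0K}\ge|U|^k$ for large $k_0$.

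After time $b_*+1$, the same calculation applies to each waiting placeholder separately, with $n_b$ replaced by $1$ and $\delta_b$ by $1/K$. Eq.(3) is preserved under averaging. ∎

### 5.4 Generalization error

We first average over the coins. Put $u_i(x)=C_0D_i^2/q_i(x)$.

**Lemma 3** *Conditionally on everything except the coins,*
$$EJ_G\le C\sigma^2\int\sum_m u_m(x)\Big(\sum_\pm\Gamma_{m-1}(x_m^\pm)\Big)\prod_{i\ne m}(1+u_i(x))\,dx. \tag{11}$$

**Proof.** Define
$$B_i(x,v)=\frac12\sum_\pm\frac{s(x-x_i^\pm)\,q_i(v)}{q_i(x)\,s(v-x_i^\pm)}.$$
We claim that
$$B_i(x,v)\le1+\frac{CD_i^2}{q_i(x)}\Big(1+\sum_\pm\frac{s(x-v)}{s(v-x_i^\pm)}\Big), \tag{12}$$
with an absolute constant $C$.

Let $X,V,\zeta_\pm$ be the points of the unit circle with arguments $x,v,x_i^\pm$. Let $\alpha$ have modulus $e^{-\delta}$ and argument $a_i$, where $\delta$ is the width. With $D=D_i$, we have $|\zeta_\pm-\alpha|\le D$ and
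$$B_i=\frac12\sum_\pm|1+w_\pm|^2,\qquad w_\pm=\frac{(\zeta_\pm-\alpha)(X-V)}{(X-\alpha)(V-\zeta_\pm)}.$$
Thus
$$|w_\pm|\le\eta:=\frac D{|X-\alpha|}\Big(1+\max_\pm\frac{|X-V|}{|V-\zeta_\pm|}\Big).$$
We need $B_i\le1+C\eta^2$, which is clear if $\eta\ge1/10$.

If $\eta<1/10$, the triangle inequality gives $0.9|X-\alpha|\le|X-V|+|V-\zeta_\pm|$. Hence $D/|V-\zeta_\pm|\le\eta/0.9$ and $D/|V-\alpha|\le2\eta$. It follows that
$$w_\pm=(\zeta_\pm-\alpha)\Big(\frac1{V-\alpha}-\frac1{X-\alpha}\Big)+O(\eta^2).$$
The average of $\zeta_\pm-\alpha$ is a real multiple of $\alpha$ of modulus at most $D$. Moreover,
$$2\operatorname{Re}\frac\alpha{V-\alpha}=\frac{1-|\alpha|^2}{|V-\alpha|^2}-1,$$
and likewise for $X$, where $1-|\alpha|^2\le D$. So the average of $\operatorname{Re}w_\pm$ is $O(\eta^2)$, proving Eq.(12).

Since $s(x-v)\le C(q_i(x)+D_i^2+s(v-x_i^\pm))$, a large $C_0$ gives both
$$B_i(x,v)\le(1+u_i(x))\,\omega_i(v),\qquad B_i(x,v)\le1+u_i(x)+u_i(x)\sum_\pm\frac{s(x-v)}{s(v-x_i^\pm)}. \tag{13}$$

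By Eqs.(2) and (7), the coin average of $|L_j(x)|^2$ is at most
$$Cu_j(x)\sum_{v=x_j^\pm}\prod_{i\ne j}B_i(x,v).$$
Expand the product from the last factor down to index $j+1$ by the second bound of Eq.(13). Once its last term is selected, use the first bound for the remaining factors, and also use it for all $i<j$. This gives
$$\prod_{i\ne j}B_i\le\prod_{i<j}\omega_i(v)\prod_{i\ne j}(1+u_i)+\sum_{m>j}\sum_\pm\frac{u_m\,s(x-v)}{s(v-x_m^\pm)}\prod_{i<m,\ i\ne j}\omega_i(v)\prod_{i\ne j,m}(1+u_i).$$
Use $u_j(x)s(x-v)\le CD_j^2(1+u_j(x))$ and sum over $j$. The two types of terms give the two parts of Eq.(8), which proves Eq.(11). ∎

Next we control $\Gamma_{m-1}(x_m^\pm)$. For $m<n$, put
$$\phi_m(x)=\frac{h_m^2}{h_m^2+s(x-a_m)},\qquad \langle F\rangle_m=\frac{\int F\phi_m}{\int\phi_m},\qquad \rho_{mn}=\frac{h_mh_n}{h_n^2+s(a_m-a_n)}\le1.$$
The integral $\int\phi_m$ has order $h_m$. The denominator of $\rho_{mn}$ is at most twice the sum of those of $\phi_m$ and $\phi_n$. Therefore, for $F\ge0$,
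$$\langle F\phi_m\rangle_n\le C\rho_{mn}\big(\langle F\rangle_m+\langle F\rangle_n\big). \tag{14}$$

Let $\Xi_m=C_2\xi_m^{64}$, and define
$$\lambda_{0,n}=1,\qquad \lambda_{m,n}=\lambda_{m-1,n}+\Xi_m\rho_{mn}(\lambda_{m-1,n}+\lambda_{m-1,m}). \tag{15}$$

**Lemma 4** *If $C_2$ is large enough, then*
$$\big\langle(1+\Gamma_m/\lambda_{m,n})^{1/4}\big\rangle_n\le2\quad(m<n),\qquad \sum_\pm\Gamma_{m-1}(x_m^\pm)\le\Xi_m\lambda_{m-1,m}.$$

**Proof.** We use induction on $m$; the first assertion is clear for $m=0$. Drop the subscripts from $\xi_m,\Xi_m,h_m,\rho_{mn},\Gamma_{m-1}$. Write $\lambda=\lambda_{m-1,n}$, $\lambda_*=\lambda_{m-1,m}$ and $\lambda'=\lambda_{m,n}$.

Within chordal distance $Y_m+h$ of $a_m$, we have $\phi_m\ge c\xi^{-2}$. The kernel in the definition of $S$ has bounded integral. Hence the mean score over $[0,Y_m]$ is at most $C\xi^2\langle\Gamma^{1/4}\rangle_m$. By Markov's inequality, the chosen score is at most $1/V_m$ times this mean. Thus
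$$\sum_\pm S(x_m^\pm)\le C\xi^3\lambda_*^{1/4}. \tag{16}$$
This proves the second assertion.

Using $s(x-x_m^\pm)\le2s(x-v)+2s(v-x_m^\pm)$ with $v=x_j^\pm$ in Eq.(8), we get
$$\Gamma_m(x)\le\Gamma(x)+C\sum_\pm\frac{D_m^2}{s(x-x_m^\pm)}\big(\Gamma(x)+\Gamma(x_m^\pm)\big).$$
Split the added terms into $F+G$, where $G$ is the part with $s(x-x_m^\pm)\le h^2$. By Eq.(16),
$$F\le C\xi^{16}\phi_m(\Gamma+\lambda_*),\qquad \int G^{1/4}\le C\xi^4h\lambda_*^{1/4}.$$
On the support of $G$, we have $\phi_n/h_n\le C\xi^2\rho/h$.

Put $v=(\lambda+\lambda_*)/\lambda'$. The inequality $(A_1+A_2+A_3)^{1/4}\le A_1^{1/4}+A_1^{-3/4}A_2+A_3^{1/4}$ and Eq.(14) give
$$\big\langle(1+\Gamma_m/\lambda')^{1/4}\big\rangle_n\le\big\langle(1+\Gamma/\lambda')^{1/4}\big\rangle_n+C\xi^{16}\rho\,(v^{1/4}+v).$$
With $W=(1+\Gamma/\lambda)^{1/4}$, concavity gives
$$(1+\Gamma/\lambda')^{1/4}\le W-\tfrac14(1-\lambda/\lambda')(W-1).$$
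Since $\langle W\rangle_n\le2$ and $1-\lambda/\lambda'=\Xi\rho v$, the average of the left side is at most $2-\Xi\rho v/4$.

It remains to have $C\xi^{16}(v^{-3/4}+1)\le\Xi/4$. This holds for large $C_2$, because $1/v\le1+\Xi$. ∎

**Proof of Theorem 3.** We have $u_i\le C\xi_i^2\phi_i\le\Xi_i\phi_i$ for large $C_2$. For the scheme, Lemmas 3 and 4 give
$$EJ_G\le C\sigma^2\int E\sum_m\Xi_m^2\phi_m(x)\,\lambda_{m-1,m}\prod_{i\ne m}(1+\Xi_i\phi_i(x))\,dx. \tag{17}$$

Expand the product and the recursion (15). An index other than $m$ has three possible roles in the recursion and two in the product. Thus a given set of $d$ indices supports at most $6^d$ terms. Since $\phi_i\le1$, each term is bounded by $\prod_i\Xi_i^2\chi_i$ over that set. Here $\chi_i$ is either $\phi_i(x)$, or $\rho_{in}$ for a later index $n$ of the set. In both cases,
$$\int\chi_i\,da_i\le Ch_i. \tag{18}$$

Consider the expected sum of such terms over $d$-tuples of distinct placeholders. At the cost of a factor $C^d$, each sum over a placeholder can be replaced by $\sum_bn_b\int da$, with independent marks $(T,l,V)$. This is justified in three steps.

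- Condition on the wide centers. The probability that $j$ given narrow placeholders receive prescribed release times is at most $(e/K)^j$.
- Since $h_i\ge1/\mu$, moving centers by $O(1/\mu)$ changes each $\chi_i$ by a bounded factor. Each sum over narrow centers is therefore bounded by $C\mu\int da$, and $\mu/K\le Cn_0$.
- The wide centers are independent, and their densities in batch $b$ sum to $n_b$.

The order of the due times, the scales $h_i$ and the numbers $\Xi_i$ depend only on the release times and marks. We can thus integrate the centers in order of increasing due time, using Eq.(18). The remaining integrand is symmetric, so the ordering contributes $1/d!$. Since $\Xi_i^2h_i\le C\xi_i^{129}\delta_{b_i}$, we obtain
$$EJ_G\le C\sigma^2\sum_{d\ge0}\frac{(C\mathcal L)^d}{d!},\qquad \mathcal L=\sum_bn_b\delta_b\,E_b\xi^{129},$$
where $E_b$ refers to a placeholder released at time $b$.

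If its due time is before $b_*+1$, then $R/\delta_b\le2^{(\kappa+1)T}$. Otherwise $T>b_*-b$ and $R/\delta_b\le n_{b_*}2^T$. By the choice of $\nu$,
$$E_b\xi^{129}\le C\big(1+n_{b_*}^{129}2^{b-b_*}\big).$$
Finally, $n_b\delta_b=1/K$, $b_*\le C\log\mu$ and $n_{b_*}<2\log K$. Hence $\mathcal L\le C(1+(\log\mu)/K)$.

The scheme therefore satisfies $EJ_G\le C\sigma^2\mu^{2Ck_0/k}$. Lemma 2 and Markov's inequality complete the proof. ∎

## 6 Conclusion

We determined the order of the number of uniform candidates that multi-point search needs in the trigonometric polynomial space of one variable. With at most $\mu^a$ examples beyond the dimension, for fixed $a<1$, order $\log\mu$ is necessary and sufficient to come within a factor of the optimum of [1] that is bounded in probability. With fixed $k$ and $\mu^{o(1)}$ additional examples, every criterion loses a power of $\mu$.

Theorem 3 does not cover fixed $k$, and we do not claim that the exponent $\theta_k$ is exact. Our rule is an existence result, and its computational cost remains to be studied.
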